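# On Coherence without Hypertrees: Suitably Scheduled Loopy Beliefs Determine the Exact Marginals of Generic q-ary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When agents pass beliefs over shared variables around loops, the beliefs they reach are usually wrong. We show that the sequence of wrong beliefs can nevertheless determine the right one. Consider any connected factor graph whose variables all have the same number of values, and run ordinary belief propagation in exact arithmetic. There is a schedule of polynomial length under which the exact marginal of every node is a fixed rational function of that node's own successive beliefs, for all positive potentials outside an algebraic hypersurface. A uniformly random schedule, if known to the node, almost surely has this property after finitely many steps. If restarts are allowed, then for almost all potentials one node can recover the loopy part of the network, up to a change of basis on each link, with polynomially many runs and arithmetic operations. Exceptional potentials are unavoidable exactly when the graph has a loop. (Keywords: multiagent system, belief propagation, hypertree, exact inference, identifiability, agent privacy)

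## I. INTRODUCTION

A group of agents wants to estimate the state of an uncertain domain. Each knows one part of a probabilistic model, makes its own observations, and tells its neighbors what it believes about the variables they share. On a tree, two passes of messages give every agent its exact posterior [5]. On a graph with loops, the same messages may fail to converge, and their limit is usually incorrect.

Xiang and Lesser [13] asked whether message passing on a multiply connected network can be made exact, or *coherent*, with no restriction on the order or number of messages. They concluded that nondegenerate loops prevent this in general, and derived from it the hypertree organization of multiply sectioned Bayesian networks (MSBNs). Their argument exhibits models that have different posteriors but produce the same first messages.

Later messages are not covered by that argument. Do they carry the missing information? Weiss [10] showed that, on a single loop, nodes can use their incoming messages to correct their beliefs. On one loop the propagation is a power iteration. With several loops it is nonlinear, and a node sees only a few of the messages. We know of no earlier extension of exact local correction to arbitrary discrete networks.

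We give one for all connected factor graphs whose variables have a common number q of values. The contributions are as follows. First, for almost all positive potentials, the beliefs of one node over polynomially many runs determine its exact marginal, and in fact the loopy part of the network up to changes of basis (Theorem 9). Second, one run suffices, under either a fixed schedule of polynomial length or a random schedule known to the node (Theorem 11). Third, we identify what a tree still provides. Every loopy graph has exceptional potentials for which the messages are uninformative (Proposition 12), so for these messages the conclusion of [13] holds in the worst case. Away from the exceptions, a loop costs privacy (Corollary 13).

The update rule is never modified, and the observing node needs no table, not even its own. It needs the graph, the schedule, and the exact values of its beliefs.

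Section II fixes notation. Section III shows how a loop generates a spanning family of messages. Sections IV and V use these families to reconstruct one node and then the network. Section VI removes the restarts. Section VII treats exceptions and privacy.

## II. OVERVIEW OF BELIEF PROPAGATION

Each variable takes q ≥ 2 values. Each agent a holds a strictly positive potential ψ_a over some of the variables. The potential includes the agent's observations, and its private variables have been summed out. The posterior is P ∝ ∏_a ψ_a.

For example, fix a strictly positive Bayesian network whose tables are divided among the agents, and give each agent an observation that depends on its shared variables. Then ψ_a is a fixed positive table times a likelihood. A statement about almost all potentials therefore applies to every such prior and almost all likelihoods.

The *factor graph* G [3] has a node for each agent and each variable, and links each agent to its variables. We assume that G is connected. It has n links, and the potentials have p entries in all, listed in a vector θ. Note that n, q ≤ p.

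An *arc* is a directed link, and ē is the reverse of the arc e. An arc f *feeds* e if f enters the node that e leaves and f ≠ ē. Each arc e carries a message m_e, a vector with q entries. For an agent a and a variable v, define the vectors B_a and B_v by

B_a(x) = ψ_a(x) ∏_v m_{v→a}(x_v),  B_v(x) = ∏_a m_{a→v}(x).

Let T_u be the sum of the entries of B_u. Both B_u and T_u are multilinear in the messages entering the node u. The *belief* of u is b_u = B_u / T_u.

**Definition 1:** Initially every message is the all-ones vector **1**. To *update* an arc e leaving u is to replace m_e by the vector that satisfies, for all ξ,

⟨m_e, ξ⟩ = T_u(ξ on ē, the current messages on the arcs feeding e).

A *step* updates a set of arcs simultaneously. A *schedule* is a sequence of steps. It is *sequential* if each step updates one arc.

This is the usual sum-product rule. Rescaling a message changes no belief, so we leave messages unnormalized in the analysis. The observer sees only normalized beliefs.

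In an equivalent implementation, the sender transmits its current marginal belief about the variable of the link, and the receiver divides it by m_ē. A variable node can be hosted by any agent that shares it. Thus only beliefs over shared variables are communicated, as [13] requires.

We identify a finite schedule z with the state that it produces, and write zz′ for concatenation. If f feeds e, the updated message on e is a linear function of m_f. Its q × q matrix, which depends on the other arcs feeding e, is the *transfer matrix* from f to e.

To *contract* the network, assign a value to each link, put the corresponding unit vector on both of its arcs, multiply the T_u, and sum over all assignments. If B_r replaces T_r, the result is proportional to the exact marginal P_r at the node r.

If G is a tree, two passes from any state give b_r = P_r at every node. In Sections III to V we assume that G has a loop.

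## III. ON LOOPS

### A. A single loop

Let three agents share three binary variables in a triangle. This is the structure of the counterexample in [13]. Give each agent the potential with rows (2, 1) and (1, 1), and pass messages around the loop in one direction. After 0, 1, 2 and 3 turns, the odds believed at the starting variable are

1, 21/13, 377/233, 6765/4181.

They converge to 1.618…. The true odds are 13/5, because the cube of the potential has rows (13, 8) and (8, 5), and the marginal is proportional to its diagonal.

Exactly one fractional linear map sends each of the first three numbers to the next. It is t ↦ (13t + 8)/(8t + 5), and its diagonal gives the true odds. This is a form of the correction in [10]. The useful fact is that a few points determine a linear map up to scale.

**Definition 2:** A *frame* is a list of q + 1 vectors with q entries, any q of which are linearly independent.

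Suppose that α_1, …, α_{q+1} is a frame, that A is an injective linear map, and that each α_j and each Aα_j is known up to a scalar. Then A can be computed up to a scalar. Indeed, rescale the first q vectors of each list so that they sum to the last one, and match the two lists.

### B. Feeders

The *core* of G is what remains after leaves are deleted repeatedly. It is connected, and each of its nodes has at least two core links.

**Definition 3:** A *feeder* for an arc f is a sequence Γ of core arcs c_1, …, c_ℓ, d_1, …, d_k, with k ≥ 0, such that

1) the arcs enter pairwise distinct nodes;
2) each arc feeds the next, and c_ℓ also feeds c_1;
3) the last arc is f.

We write Γ^j for the sequential schedule (c_1 … c_ℓ)^j d_1 … d_k.

By condition 1, each arc of Γ is fed by exactly one arc of Γ. Hence the transfer matrices along Γ do not change while Γ^j is executed. The message on f in the state zΓ^j is therefore

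Q M^j α.  (1)

Here α is the message on c_ℓ in the state z, M is the product of the transfer matrices around the loop, and Q is their product along the remaining path. By condition 1 again, Γ^j changes no other message entering the same node as f.

The next lemma lets us vary two inputs of a node independently, however the loops overlap.

**Lemma 4:** Let f and h be distinct core arcs entering a node u. Then f has a feeder none of whose arcs feeds h.

*Proof:* Delete u from the core, and consider the nodes that f and h leave.

Suppose that they lie in the same component. Take the reverse of h, then a simple path in that component, then f. This loop is a feeder. Its only arc into the node that h leaves is the reverse of h, which does not feed h.

Suppose that they lie in different components. Leave u along the reverse of f, and walk in the core without backtracking until a node repeats. The reversed walk is a feeder for f. Its arcs enter only u and nodes of the component from which f comes. So none of them feeds h. □

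### C. Regular potentials

**Definition 5:** The potentials are *regular* if, for every finite schedule z,

1) every transfer matrix in the state z is invertible; and
2) for every feeder Γ for an arc f, the messages on f in the states zΓ^1, …, zΓ^{q+1} form a frame.

Messages are polynomials in θ with integer coefficients. So each condition says that finitely many polynomials in θ do not vanish.

**Lemma 6:** None of these polynomials is identically zero. Hence almost all positive potentials are regular. So are the indeterminate potentials θ over the field 𝔽 = ℚ(θ).

*Proof:* It suffices to give one example for each determinant.

A transfer matrix at a variable is diagonal with positive entries. For a transfer matrix at an agent, let the agent's potential depend only on the two variables concerned, through a positive invertible matrix. In every state, the transfer matrix is a positive multiple of that matrix. This proves the claim for condition 1.

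For condition 2, we now know that det Q is a nonzero polynomial. By (1), it remains to make Mα, …, M^{q+1}α a frame. Put

Ψ = diag(1, …, q) + **1** **1**ᵀ.

This matrix has positive entries and is positive definite. An eigenvector orthogonal to **1** would be an eigenvector of diag(1, …, q), hence a multiple of a unit vector, which is impossible. It follows that the eigenvalues of Ψ are distinct, and that **1** has a nonzero component along each eigenvector.

Let each agent on the loop of Γ have the potential Ψ on its two loop variables, with no dependence on its other variables. Let all other potentials be constant. Then a message from an agent along a link outside the loop is always uniform. So the transfer matrices around the loop are always multiples of Ψ at agents and of the identity at variables.

Whatever z is, we get α ∝ Ψ^s **1** for some s ≥ 0, and M ∝ Ψ^{ℓ/2}. In an eigenbasis, M^j α is proportional to (a_i μ_i^j)_i, where the a_i are nonzero and the μ_i are distinct and positive. Any q of these vectors are independent, because a generalized Vandermonde matrix with distinct positive nodes is nonsingular. □

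In Sections IV and V the potentials are regular, and are either positive reals or the indeterminates θ. All computations use only field operations and tests for zero.

## IV. ON LOCAL RECONSTRUCTION

Let u be a core node, and let I = {f_1, …, f_d} be a nonempty set of core arcs entering u. Let Φ be an unknown vector-valued multilinear map of the messages on I. Its *slot map* Φ_f(z) is the linear map of m_f obtained by fixing the other arguments at their values in the state z. A *query* at z returns the value of Φ in that state, up to a scalar.

The arguments of Φ are hidden, so we can learn Φ only in some system of coordinates. We use one frame on each arc to fix the coordinates.

**Lemma 7:** Let w be a schedule. Suppose that all slot maps of Φ are injective in every state extending w. For each f ∈ I, fix a feeder Γ_f and an invertible matrix g_f, which need not be known. Suppose that the vectors g_f m_f in the states wΓ_f^1, …, wΓ_f^{q+1} are known up to scalars.

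Then queries at a fixed finite set of sequential extensions of w determine, each up to a scalar, the vectors g_f m_f in the state w and the map

Φ̂(ξ_1, …, ξ_d) = Φ(g_{f_1}^{-1} ξ_1, …, g_{f_d}^{-1} ξ_d).

*Proof:* Call a state z *calibrated* if every map Φ̂_f(z) = Φ_f(z) g_f^{-1} is known up to a scalar. In a calibrated state, one query gives every g_f m_f up to a scalar, by injectivity.

[The state w is calibrated.] The schedule Γ_f^j changes no argument of Φ except m_f. So the queries at wΓ_f^j give the images under Φ̂_f(w) of a known frame.

[Calibration can be carried across one update.] Let z be calibrated, and update the arc h. If h ∉ I, no slot map changes. If h ∈ I, the slot map Φ̂_h does not change.

For each other f ∈ I, take the feeder Γ given by Lemma 4 for f and h. Let α_j be the message on f in the state zΓ^j, for 1 ≤ j ≤ q + 1. These vectors form a frame. Make two queries for each j.

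- In the state zΓ^j, the other arguments are as in z. The query and the known map Φ̂_f(z) give g_f α_j up to a scalar.
- In the state zΓ^j h, the other arguments are as in zh, because no arc of Γ feeds h. The query gives Φ̂_f(zh) g_f α_j up to a scalar.

We now know a frame and its image under Φ̂_f(zh). So zh is calibrated.

[The scalars can be made consistent.] In the state w, choose a representative ξ_f of each g_f m_f and a representative Y of the query. Fix the overall scale of Φ̂ by declaring Φ̂(ξ) = Y.

Suppose that the exact value Y = Φ̂(ξ) is known in a calibrated state z. The exact slot map for h, taken at the representatives ξ, is the multiple of Φ̂_h(z) that sends ξ_h to Y. When h ∈ I is updated, choose a new representative ξ_h, keep the others, and apply this slot map. This gives the exact new value of Φ̂. Hence we know exact arguments and values of Φ̂ along any sequential extension of w.

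[These values determine Φ̂.] Consider the q^d states

w Γ_{f_1}^{j_1} ⋯ Γ_{f_d}^{j_d},  1 ≤ j_i ≤ q.  (2)

The message on f_i depends only on j_1, …, j_i. For fixed j_1, …, j_{i−1}, it runs through a basis. So the tensors ξ_1 ⊗ ⋯ ⊗ ξ_d of these states form a basis of the tensor product, and one linear system gives Φ̂. □

If u is an agent, then q^d ≤ p, so the number of queries is polynomial in p.

If u is a variable, d may be large. In that case our maps will have the form Φ(x_1, …, x_d) = H(x_1 ⋯ x_d), where H is linear and injective and products of vectors are entrywise. For d > 2 it is then enough to vary two arguments in (2), as follows.

Let ξ_i be the representatives in the state w, and let A_i be the exact slot maps of Φ̂ there. Each A_i has the same image as H. On that image, define

η ⋆ η′ = Φ̂(A_1^{-1} η, A_2^{-1} η′, ξ_3, …, ξ_d).

Absorb the scale of Φ̂ into H, and put m_i = g_{f_i}^{-1} ξ_i and m = m_1 ⋯ m_d. Then A_i g_{f_i} x = H(x m / m_i) and Hx ⋆ Hx′ = H(x x′ / m). Therefore

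Φ̂(ζ_1, …, ζ_d) = A_1 ζ_1 ⋆ ⋯ ⋆ A_d ζ_d.

This represents Φ̂ in polynomial size, and it too needs only polynomially many queries.

## V. ON GLOBAL RECONSTRUCTION

### A. Reduction to the core

Outside the core, G consists of trees attached to core nodes. The *settling sequence* updates the arcs of these trees that point towards the core, leaves first. A schedule is *settled* if it contains this sequence as consecutive steps. Afterwards these messages never change, and we absorb them into the forms T_u of the core nodes. Arcs pointing away from the core do not influence it.

Fix an observing node r. Let ρ be the nearest core node. Let π be the sequential schedule along the path from ρ to r, which is empty if r = ρ. A *probe* is a sequential schedule ending with π. Its *value at w* is the belief b_r after the probe is appended to w.

For settled z, the belief b_r in the state zπ is proportional to a fixed multilinear map B of the core messages entering ρ. This map is the contraction of ρ with its attached trees, using B_r in place of T_r. It has three properties:

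- The entries of B sum to T_ρ.
- Contracting the core with B in place of T_ρ gives a multiple of P_r.
- The slot maps of B are injective. Each is a product of transfer matrices and a slot map of B_r. The latter is injective because no potential or message has a zero entry.

### B. Changes of basis

**Definition 8:** A *gauge* assigns an invertible matrix g_e to each core arc e, with g_ē equal to the inverse transpose of g_e. The transformed messages are m̂_e = g_e m_e. The transformed maps T̂_u and B̂ are obtained by composing the argument on each arc f with g_f^{-1}.

As is well known (see, e.g., [1]), a gauge changes neither the propagation nor the contraction. Indeed, ⟨g_e x, g_ē y⟩ = ⟨x, y⟩, so the m̂_e obey Definition 1 with the forms T̂_u. Also, on each link, the tensor Σ_i δ_i ⊗ δ_i of unit vectors is fixed by g_e^{-1} ⊗ g_ē^{-1}.

### C. Growing the known region

Order the core nodes as u_1 = ρ, u_2, …, u_t so that each u_i with i > 1 has an arc e_i to an earlier node. For a schedule w, put w_i = w ē_2 ⋯ ē_i and w⁺ = w_t.

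**Theorem 9:** Let G be a connected factor graph with a loop and with q-valued variables, and let r be a node. There is a list of probes, depending only on G, q and r, with the following properties.

1) The list has size polynomial in p, and each probe has length at most Λ = O(qn²).
2) For regular potentials and any settled w, polynomially many arithmetic operations on the values of these probes at w yield B̂, all core forms T̂_u, and all core messages m̂_e in the state w⁺. Each is obtained up to a scalar, and all are in one gauge.

Consequently, these values determine P_r, and they determine the value of every probe at every extension of w⁺.

*Proof:* Let S = {u_1, …, u_i}. We show by induction that there is a gauge on the core links touching S for which we know, up to scalars,

- B̂, and T̂_u for all u ∈ S;
- the messages m̂_f in the state w_i, for all core arcs f entering nodes of S.

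Whenever we meet a new link, through an arc f entering the node being added, we define its gauge as follows. Take a feeder Γ_f, which exists by Lemma 4. Started from the current base state, it puts a frame on f. Let g_f send this frame, up to scalars, to δ_1, …, δ_q, **1**. Then the hypothesis of Lemma 7 on f holds by construction.

[Base.] Apply Lemma 7 at w with u = ρ and Φ = B, where I consists of all core arcs entering ρ. Summing the entries of B̂ gives T̂_ρ.

[Tracking.] Suppose that the claim holds for S. We show that the transformed core messages entering nodes of S can be followed, up to scalars, along any sequential extension of w_i. This uses at most one probe per update.

An update of any other arc changes none of these messages. An update of an arc with both ends in S can be computed from the known forms.

Suppose that the updated arc f enters S from outside, and that z is the resulting state. Take a simple path in S from the node that f enters to ρ. In a separate run, extend z by this path and then by π. The belief obtained is proportional to A m̂_f, where A is a product of transformed transfer matrices and a slot map of B̂.

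The factors of A involve only known forms and known messages. They do not involve f or the arcs of the path, since these arcs enter distinct nodes. So A is known up to a scalar. It is injective, and we recover m̂_f.

[Step.] Let u = u_{i+1} and e = e_{i+1}. Let I consist of the core arcs feeding e, and let Φ be g_e times the message that u would send on e. Its slot maps are invertible. Tracking m̂_e up to the state ze answers a query at z.

If f ∈ I comes from outside S, its link is new, and we define g_f as above. If f comes from S, then g_f is already fixed. In that case f is the last arc updated by Γ_f^j, and it leaves a node of S. So m̂_f in the state w_iΓ_f^j can be computed from the tracked messages.

Lemma 7 now gives Φ̂ and the messages m̂_f, for f ∈ I, in the state w_i. We obtain T̂_u from

T̂_u(ξ on ē, ξ_I on I) = ⟨Φ̂(ξ_I), ξ⟩.

Finally, pass to w_{i+1} by updating ē, whose new value is computed from S. This completes the induction.

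[Cost.] The states queried depend only on G, q and r. When u is a variable, Φ has the form H(x_1 ⋯ x_d) used at the end of Section IV. So there are polynomially many queries, and each needs polynomially many probes and operations.

A probe consists of at most n + 1 feeder runs or parts of them, each of length at most (q + 1)n, and O(n) other updates. This gives the bound on Λ.

The last assertion follows by contracting, or simulating, the transformed network. □

Take w to be the settling sequence. Then each probe is one ordinary run of belief propagation from uniform messages. The final contraction is a centralized inference problem and may take exponential time, but it needs no communication.

The result does not rely on infinitely precise inputs. Suppose that q and the number of variables per agent are bounded. After settling, each run then consists of a bounded number of blocks of O(n) updates, where the arcs used in a block enter distinct nodes. Within a block each arc is fed by at most one arc of that block. So a block raises the largest degree D of a message in θ to at most O(n²)(D + 1). The same recursion bounds bit lengths.

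Now draw the entries of θ independently and uniformly from {1, …, 2^β}. All messages have β·n^{O(1)} bits. The reconstruction uses polynomially many of the determinants in Definition 5, each of polynomial degree. A nonzero polynomial of degree D vanishes at such a point with probability at most D/2^β [7]. Hence the reconstruction succeeds with probability at least 1 − n^{O(1)}/2^β.

## VI. ON SCHEDULES

Theorem 9 returns to the same state many times. A single run cannot do so, because each update erases a message. However, the theorem holds at every settled state. So whenever the observer cannot predict all probe values, the run can execute one that it cannot predict. We show that this process ends.

**Definition 10:** A schedule of length L is *coherent* if each node r has a rational map R_r, depending only on G, q and the schedule, such that

P_r = R_r(b_r(0), …, b_r(L))

for all positive potentials outside the zero set of a nonzero polynomial. Here b_r(s) is the belief of r after s steps.

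**Theorem 11:** Let G be any connected factor graph with q-valued variables, n links and p table entries.

1) There is a coherent sequential schedule of length O(p²q²n⁶).
2) Suppose that steps are drawn independently from a distribution that gives positive probability to every one-arc step. Then almost surely some finite prefix of the schedule is coherent.

Part 2 covers the update of one uniformly random arc at a time. It also covers parallel propagation in which each message is lost independently with a fixed probability strictly between 0 and 1.

*Proof:* If G is a tree, the two-pass schedule proves part 1. It almost surely occurs within the random schedule, which proves part 2. So assume that G has a loop.

We work over 𝔽 = ℚ(θ), where the potentials are regular by Lemma 6. Call a subfield K of 𝔽 *sufficient for r* if, for some settled w, it contains the entries of the values at w of all probes listed in Theorem 9. That theorem uses only field operations and tests for zero, so such a field contains the entries of P_r.

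If K is generated by entries of beliefs of r, then P_r is a rational expression in those beliefs. The identity holds at every positive θ where its denominators do not vanish. It is therefore enough to generate a sufficient field for each r.

[Part 1, first phase.] Start with the settling sequence, and treat the nodes r in turn. Begin with K_r = ℚ. While some listed probe has a value at the current schedule with an entry transcendental over K_r, append that probe and adjoin the entries of its value to K_r. This happens at most p times.

Let w be the schedule when this stops. Let N_r be generated by K_r and the entries of the values at w of all listed probes. Then N_r is algebraic over K_r. Extend w to w⁺. By Theorem 9, every later probe value for r has its entries in N_r, whatever else is appended.

When all nodes have been treated, the schedule has length L_1 = O(npΛ).

[Part 1, a degree bound.] Let σ be the sum of the degrees in θ of all messages. One update creates a message of degree at most σ + 1, so it at most doubles σ + 1. Hence each belief entry in the first phase is a quotient of polynomials of degree at most 2^{L_1}.

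Choose a transcendence basis y of K_r among the recorded entries. Complete it, by a set θ′ of coordinates of θ, to a transcendence basis of 𝔽. Since θ′ is algebraically independent over N_r,

[N_r : K_r] ≤ [N_r : ℚ(y)] = [N_r(θ′) : ℚ(y, θ′)] ≤ [𝔽 : ℚ(y, θ′)] ≤ 2^{pL_1}.  (3)

The last inequality is Bézout's bound. The field degree counts the points of a generic fiber of θ ↦ (y, θ′), and these are isolated solutions of p equations of degree at most 2^{L_1}.

[Part 1, second phase.] Treat the nodes in turn again. While some listed probe has a value at the current schedule with an entry outside K_r, append it and adjoin the entries of its value.

Each such step replaces K_r by a proper extension inside N_r, so it at least halves [N_r : K_r]. By (3), there are at most pL_1 steps. When they stop, K_r is sufficient for r. The total length is O(npL_1Λ) = O(p²q²n⁶).

[Part 2.] Let every one-arc step have probability at least ε > 0. Almost surely the schedule becomes settled. Cut the remaining time into blocks of Λ steps.

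Fix r, and let K(s) be the field generated by the entries of b_r(0), …, b_r(s). Suppose that K(s) is not sufficient for r at the start of a block. Then some listed probe has a value with an entry outside K(s). With conditional probability at least ε^Λ, the block begins with that probe and the field grows.

By the conditional Borel–Cantelli lemma, almost surely the field either becomes sufficient or grows infinitely often. The second case is impossible. The union of the K(s) is a subfield of the finitely generated field 𝔽, so it is itself finitely generated. There are finitely many nodes, and the claim follows. □

There are only countably many finite schedules. So in part 2 one null set of potentials serves as the exceptional set for all of them.

## VII. ON EXCEPTIONAL POTENTIALS AND PRIVACY

On a tree, two passes are exact for all potentials. On any other graph, some potentials must be excluded.

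**Proposition 12:** Let G have a loop, and let r be an agent on it. There are two choices of positive potentials, equal at r, for which every message stays uniform under every schedule but the marginals P_r differ.

*Proof:* Put Ψ_λ = **1** **1**ᵀ + λI. Give r the potential Ψ_1 on its two loop variables. Give the other j ≥ 1 agents on the loop the potential Ψ_λ on theirs. Make all remaining potentials constant.

Each Ψ_λ has constant row and column sums, so uniform messages remain uniform. The marginal of the two loop variables of r is proportional to the entrywise product of Ψ_1 and the matrix power (Ψ_λ)^j. That power has equal entries for λ = 0, but not for λ = 1. □

Away from the exceptional potentials, a node learns much more than its own marginal.

**Corollary 13:** Let G have a loop, and let U be the set of variables with at least three core links. Suppose that two choices of regular positive potentials give one node r the same beliefs in the runs of Theorem 9. Then they have the same joint posterior on U, up to a permutation of the values of each variable.

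*Proof:* The reconstruction gives the same output for both. So their core forms differ by a gauge and by scalars.

For v ∈ U, the core form is Σ_x τ_x ∏_f m_f(x), with all τ_x > 0. Fix one argument. At least two remain, and the remaining form is a nonzero product of linear forms exactly when the fixed argument is a nonzero multiple of a unit vector. Hence each gauge matrix at v permutes the coordinate axes.

All of these matrices use the same permutation, because both forms are diagonal. So the gauge carries the q terms of one form to the q terms of the other, with a common scalar.

The probability of an assignment to U is proportional to the contraction in which each v ∈ U keeps only the term for its assigned value. The gauge preserves these contractions. □

For example, suppose that each variable is shared by at least three agents that each have two or more variables. Then U contains every variable. For regular potentials, the beliefs of one variable over these runs determine the entire posterior, up to the names of the values.

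## VIII. CONCLUSION

For q-valued variables and almost all positive potentials, exchanging beliefs over single shared variables can give every agent its exact posterior on any connected graph. The agents need a suitable or random schedule, known to them, and a record of their own beliefs.

This can be compared with other exact treatments of loops. Local conditioning [6] enlarges the messages. Neighborhood methods [2], [14] compute over larger regions and are exact under conditions on the loops. The self-avoiding walk tree [12] fixes values at selected leaves. The loop series [1] corrects a fixed point using quantities from the whole network. For Gaussian models, the unmodified algorithm gives correct means when it converges, but generally not correct variances [11]. Here the messages are unmodified, and the correction uses only what one node has seen. The closest result is that of Weiss [10] for one loop.

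Two ideas come from systems theory. In linear consensus iterations, a node can compute functions of all initial values from its own trajectory, for almost all weights [9]. There the weights are chosen by the designer, whereas here the nonlinear dynamics is itself the unknown. The passage from many experiments to one in Section VI follows the ideas of homing experiments [4] and of universal inputs for polynomial systems [8].

The analysis also changes the case for hypertrees made in [13]. Within our setting, a tree is not needed for generic coherence. It provides exactness for every potential, a two-pass schedule and an immediate read-out. It also avoids the disclosure of Theorem 9, in which the core potentials become available to any agent, up to a gauge, although no table is ever sent.

Several questions remain open. We have not treated variables with unequal numbers of values, or the loss-free parallel schedule. We have no polynomial bound on the waiting time under a random schedule. Finally, we have not shown that the single-run read-out is efficient, or that either read-out is stable under noise.
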